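\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,times}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\BER}{BER}
\DeclareMathOperator{\FER}{FER}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\begin{document}

\title{Typical fixed-rate polar codes have a square-root systematic gain on Gaussian channels well above the design SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ar{\i}kan observed that systematic encoding lowers the bit error rate (BER) of polar codes under the successive cancellation (SC) decoder. We prove this, and find the exponent of the gain, for long polar codes that are constructed by the usual Bhattacharyya threshold rule for a Gaussian channel with SNR $\gamma_0$ and are used at a fixed SNR $\gamma>\gamma_0$. A block error is then almost always a codeword of minimum weight. For almost every threshold that we cover, the ratio of the non-systematic to the systematic BER at length $n$ is $n^{1/2+o(1)}$ at each fixed rate below the design capacity. It rises to $n^{\log_2(3/2)+o(1)}$, the largest possible exponent, for suitable rates approaching that capacity. For $\gamma\ge128\gamma_0$ we cover almost every threshold. For every other $\gamma>\gamma_0$ we cover a positive proportion of the thresholds.
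\end{abstract}

\section{Introduction}

A polar code \cite{Arikan09} can carry its data in two ways. The original encoder places the data in the message vector, and the systematic encoder \cite{Arikan11} places it in a subset of the codeword coordinates. Under the successive cancellation (SC) decoder, the two have the same frame error rate (FER). The simulations in \cite{Arikan11} show that the systematic encoder has a much lower bit error rate (BER), although its data is recovered by re-encoding a message that already contains errors. The ratio of the two BERs is called the systematic gain.

Li, Ye and Hu \cite{LYH22} proved that the SC decoder gives the same error rate to every codeword coordinate; for binary codes this is implicit in \cite{Geiselhart21}. They left a rigorous explanation of the gain as an open problem. Two other papers address the gain directly. Li, Zhang and Hu \cite{LZH15} estimated it from a statistical model of the SC errors. Wu, Niu and Dai \cite{WND22} derived union-type estimates for both BERs, in which an error of weight $d$ costs the systematic code a fraction $d/n$ of its bits. Their derivation replaces sums of likelihoods by maxima and identifies the decoder output with the competing word that causes a wrong decision.

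That word usually violates later frozen constraints, so the decoder cannot output it. The decoder carries on with wrong partial sums, and one has to show that its later errors do not spread over the block. Controlling this error propagation is the main difficulty.

In this paper, we consider the standard polar codes designed for a binary-input Gaussian channel with signal-to-noise ratio (SNR) $\gamma_0$ and used at SNR $\gamma>\gamma_0$. Both SNRs stay fixed as the length $n$ grows, and the information set is not modified. Under a condition on the design threshold, we prove that the decoder completes its first error to a random codeword of minimum weight. We then determine the exponent of the gain for almost every such threshold. It equals $1/2$ at every fixed rate below the design capacity. The condition holds for a positive proportion of the thresholds however close $\gamma$ is to $\gamma_0$, and for almost all of them when $\gamma\ge128\gamma_0$. The case $\gamma=\gamma_0$ is not covered.

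Section~\ref{sect:2} fixes the notation and states the main result, which is proved in Section~\ref{sect:3}. Section~\ref{sect:4} relates it to the observations in \cite{Arikan11} and \cite{LYH22}. A counting lemma is proved in the Appendix.

\section{Background and the main result}\label{sect:2}

Let $n=2^m$ and $\mathbf G_n=\begin{bmatrix}1&0\\1&1\end{bmatrix}^{\otimes m}$. We identify an integer $0\le j<n$ with the binary word $j_{m-1}\dots j_0$, and we write $S(j)=\{t:j_t=1\}$ and $|j|=|S(j)|$. A binary vector of length $n$ is identified with its support. Row $j$ of $\mathbf G_n$ is the set $\{x:S(x)\subseteq S(j)\}$. Since $\mathbf G_n^{-1}=\mathbf G_n$, the message $u(c)$ of a vector $c$ is given by
\begin{equation}\label{eq:msg}
u_j(c)=|\{x\in c:S(x)\supseteq S(j)\}| \bmod 2 .
\end{equation}

Let $W_\gamma$ be the binary-input Gaussian channel with $E_s/N_0=\gamma$, and let $I(W_\gamma)$ be its capacity. By channel symmetry \cite{Arikan09,LYH22}, we assume that the all-zero codeword is sent. The log-likelihood ratios (LLRs) $\ell_x$ of the outputs are then independent $N(4\gamma,8\gamma)$ variables. For a set $c$, let $\ell(c)=\sum_{x\in c}\ell_x$, and let $\ell^c$ be the vector $\ell$ with its signs reversed on $c$.

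The LLR of the $j$th synthetic channel is
\begin{equation}\label{eq:L}
L_j(\ell)=\ln\sum_{c\in C_j^0}e^{-\ell(c)}-\ln\sum_{c\in C_j^1}e^{-\ell(c)},
\end{equation}
where $C_j^b$ consists of the vectors whose message has $u_0=\dots=u_{j-1}=0$ and $u_j=b$. If $\ell'$ and $\ell''$ are the even and odd parts of $\ell$, then for every binary word $p$,
\begin{equation}\label{eq:rec}
L_{p1}(\ell)=L_p(\ell')+L_p(\ell''),\qquad L_{p0}(\ell)=L_p(\ell')\boxplus L_p(\ell''),\qquad
y\boxplus z=\ln\frac{1+e^{-y-z}}{e^{-y}+e^{-z}} .
\end{equation}
We call these a plus step and a minus step. We write $Z_p(\gamma)=\bE e^{-L_p/2}$ for the Bhattacharyya parameter and $D_p(\gamma)=-\ln Z_p(\gamma)$. The empty word has $D=\gamma$, and by \cite{Arikan09} and \cite[Exercise 4.62]{RU08},
\begin{equation}\label{eq:Z}
Z_{p1}=Z_p^2,\qquad Z_p\sqrt{2-Z_p^2}\le Z_{p0}\le 2Z_p-Z_p^2 .
\end{equation}
In particular, $D_p/2^{|p|}$ does not increase when $p$ is extended.

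The polar code with design SNR $\gamma_0$ and threshold $e^{-\theta}$ has the information set
$$
\cA=\{j:Z_j(\gamma_0)\le e^{-\theta}\},\qquad k=|\cA| .
$$
Every $\theta>0$ can be written in exactly one way as
\begin{equation}\label{eq:theta}
\theta=\tau\gamma_0d,\qquad d=2^w,\quad w\in\mathbb Z,\quad 1/2<\tau\le1 .
\end{equation}
We fix $\tau<1$ and let $w$ depend on $m$, with $m^2\le d\le n$. Since $D_j(\gamma_0)\le2^{|j|}\gamma_0$, every $j\in\cA$ has $|j|\ge w$. The word $1^w0^{m-w}$ has $D\ge\gamma_0d-m\ln2$, so it lies in $\cA$ for large $m$. Hence $d$ is the minimum distance of the code. We put $\cA_0=\{i\in\cA:|i|=w\}$.

The SC decoder runs on the LLRs of $W_\gamma$ and outputs a message $\hat u$ and a codeword $\hat x=\hat u\mathbf G_n$. Suppose that its decisions before index $j\in\cA$ agree with the message of a codeword $c$. By \eqref{eq:L},
\begin{equation}\label{eq:dec}
\hat u_j=u_j(c)\quad\text{if and only if}\quad L_j(\ell^c)>0 .
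\end{equation}
Ties have probability zero because $L_j$ is a nonzero analytic function. The three error rates are
$$
\FER=\bP(\hat x\ne0),\qquad
\BER_{\rm sys}=\frac1k\sum_{j\in\cA}\bP(\hat x_j=1),\qquad
\BER_{\rm non}=\frac1k\sum_{j\in\cA}\bP(\hat u_j=1).
$$
Finally, let $H$ be the binary entropy function, and define
$$
g(\beta)=\max_{\beta\le y\le1}\big(H(y)-y\big)=
\begin{cases}\log_2(3/2),&0\le\beta\le1/3,\\ H(\beta)-\beta,&1/3\le\beta\le1/2 .\end{cases}
$$

\begin{theorem}\label{thm:main}
For all $\gamma>\gamma_0>0$ there is a number $\tau_0\in[1/2,1)$, equal to $1/2$ if $\gamma\ge128\gamma_0$, with the following properties. Let $w=w(m)$ be any sequence of integers with $m^2\le2^w\le n$, let the threshold be given by \eqref{eq:theta}, and let $m\to\infty$.

(a) For every fixed $\tau\in(\tau_0,1)$, conditioned on a block error, $\hat x$ has weight exactly $d$ with probability $1-e^{-\Omega(d)}$. Moreover,
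$$
\BER_{\rm sys}=(1+o(1))\,\frac dn\,\FER .
$$

(b) If $w/m\to\beta\in[0,1/2]$, then for Lebesgue-almost every $\tau\in(\tau_0,1)$,
$$
\frac{\BER_{\rm non}}{\BER_{\rm sys}}=\frac nk\cdot n^{g(\beta)+o(1)} .
$$
If $\beta=0$, this holds for every $\tau\in(\tau_0,1)$.
\end{theorem}

Two choices of $w$ are of particular interest, and in both the limiting rate does not depend on $\tau$. First, let $0<R<I(W_{\gamma_0})$ and
$$
w=\Big\lceil \frac m2+\frac{\sqrt m}2\,Q^{-1}\big(R/I(W_{\gamma_0})\big)\Big\rceil,
$$
where $Q$ is the Gaussian tail function. Then $k/n\to R$ by \cite{HMTU13}, and the gain in (b) is $n^{1/2+o(1)}$. Since $\gamma_0$ may be arbitrarily close to $\gamma$, this reaches every rate in $(0,I(W_\gamma))$ at every SNR $\gamma$.

Second, if $\beta<1/2$, then $k/n\to I(W_{\gamma_0})$ by \cite{AT09}. For $\beta\le1/3$ the gain is then $n^{\log_2(3/2)+o(1)}$, where $\log_2(3/2)\approx0.585$. We show in Section~\ref{sect:4} that no larger exponent is possible at a positive rate.

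\section{Proof of the main result}\label{sect:3}

\subsection{Trees and flats}

Let $\cT_j$ be the family of sets
$$
\{x:\ x_t=f_t(x_0,\dots,x_{t-1})\text{ for all }t\notin S(j)\},
$$
where the $f_t$ are arbitrary Boolean functions. We call these sets \emph{trees}. A tree is obtained by unfolding \eqref{eq:rec} and keeping both arguments at each plus step and one argument at each minus step. Define
$$
a(j)=\ln2\sum_{t\notin S(j)}2^{-|S(j)\cap(t,m)|}.
$$
Part (ii) of the next lemma is a version of the coset union bounds in \cite{PDP19,NLW19} that involves only trees.

\begin{lemma}\label{lm:tree}
(i) Every $T\in\cT_j$ has $2^{|j|}$ points, and $\ln|\cT_j|=2^{|j|}a(j)$. If $T\in\cT_i$ and $T'\in\cT_j$, then $|T\cap T'|\le2^{|S(i)\cap S(j)|}$.

(ii) For $0<\lambda\le1$, we have $e^{-\lambda L_j(\ell)}\le\sum_{T\in\cT_j}e^{-\lambda\ell(T)}$.

(iii) For every nonnegative vector $\delta$, we have $|L_j(\ell-\delta)-L_j(\ell)|\le\max_{T\in\cT_j}\delta(T)$.

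(iv) $L_j$ is invariant under every permutation of the positions of the form $x_t\mapsto x_t+f_t(x_0,\dots,x_{t-1})$, $0\le t<m$.
\end{lemma}

\begin{proof}
A tree has a unique description in which each $f_t$ depends only on the coordinates in $S(j)\cap[0,t)$. This gives the two counts. A point of $T\cap T'$ is determined by its coordinates in $S(i)\cap S(j)$, which proves (i).

The other parts follow from \eqref{eq:rec} by induction. For (ii), use $e^{-(y\boxplus z)}\le e^{-y}+e^{-z}$ and the subadditivity of $y\mapsto y^\lambda$. For (iii), put $t_1=\tanh|y/2|$ and $t_2=\tanh|z/2|$. The absolute values of the two partial derivatives of $y\boxplus z$ add up to $(t_1+t_2)/(1+t_1t_2)\le1$. For (iv), such a permutation preserves or exchanges the even and odd positions and acts on each part by a permutation of the same form. Both operations in \eqref{eq:rec} are symmetric in their arguments.
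\end{proof}

Since $\bE e^{-\lambda\ell_x}=e^{-4\lambda(1-\lambda)\gamma}$, part (ii) gives
\begin{equation}\label{eq:chern}
\bE e^{-\lambda L_j}\le\exp\big(2^{|j|}(a(j)-4\lambda(1-\lambda)\gamma)\big).
\end{equation}

Let $\cO_i\subseteq\cT_i$ consist of the trees whose functions are affine:
\begin{equation}\label{eq:flat}
x_t=\alpha_t+\sum_{t'\in S(i),\,t'<t}\alpha_{tt'}x_{t'}\qquad(t\notin S(i)).
\end{equation}
We call them \emph{flats}. They form the orbit of row $i$ under the lower-triangular affine group. This group preserves every polar code \cite{Bardet16}, so $\cO_i$ consists of codewords when $i\in\cA$. Let $\Phi(i)$ be the set of indices $j$ such that
$$
S(j)=S(i)\cup\{t\}\quad\text{or}\quad S(j)=(S(i)\cup\{t\})\setminus\{t'\},\qquad t\notin S(i),\ t'\in S(i),\ t'<t .
$$

\begin{lemma}\label{lm:flat}
Let $i\in\cA$. Every $V\in\cO_i$ has $u_i(V)=1$ and $u_j(V)=0$ for $j<i$. The map $V\mapsto(u_j(V))_{j\in\Phi(i)}$ is a bijection from $\cO_i$ to $\{0,1\}^{\Phi(i)}$. The probability $\bP(\hat x=V)$ is the same for all $V\in\cO_i$.
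\end{lemma}

\begin{proof}
We use \eqref{eq:msg}. For $j=i$, the set counted there has one point. For $j<i$, the highest position $t$ at which $i$ and $j$ differ lies in $S(i)\setminus S(j)$. Flipping $x_t$ and recomputing \eqref{eq:flat} is then an involution of that set without fixed points, so $u_j=0$. For the two kinds of $j\in\Phi(i)$ we obtain $u_j=\alpha_t+\sum_{t'}\alpha_{tt'}$ and $u_j=\alpha_{tt'}$, which gives the bijection.

By \eqref{eq:dec}, $\hat x=V$ if and only if $L_j(\ell^V)>0$ for all $j\in\cA$. The last claim therefore follows from Lemma~\ref{lm:tree}(iv). This is the symmetry of the SC decoder found in \cite{Geiselhart21}.
\end{proof}

\subsection{The decoder completes its first error to a flat}

Let $E_j=\{L_j(\ell)<0\}$ and $P_j=\bP(E_j)$. In this subsection we assume that, for a constant $c>0$,
\begin{align}
a(i)&\le\gamma/60&&\text{for all }i\in\cA_0,\label{eq:C1}\\
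D_j(\gamma)&\ge(1+c)\gamma d&&\text{for all }j\in\cA\setminus\cA_0 .\label{eq:C2}
\end{align}
These conditions are verified in Section~\ref{sect:verify}.

\begin{lemma}\label{lm:confine}
Under \eqref{eq:C1} and \eqref{eq:C2}, there is an event $\cB$ with $\bP(\cB)\le e^{-\gamma d-\Omega(d)}$ outside of which the following holds. If $E_i$ occurs for some $i\in\cA_0$, then $\hat x\in\cO_i$. Otherwise $\hat x=0$.
\end{lemma}

\begin{proof}
Let $\cB$ be the union of the following events:
\begin{enumerate}
\item $E_j$, for $j\in\cA\setminus\cA_0$;
\item $E_i\cap E_j$, for distinct $i,j\in\cA_0$;
\item $E_i\cap\{L_j(\ell^V)<0\}$, for $i\in\cA_0$, $V\in\cO_i$, and $j\in\cA\setminus\Phi(i)$ with $j>i$.
\end{enumerate}
Suppose that $\cB$ does not occur. If no $E_i$ with $i\in\cA_0$ occurs, then $\hat x=0$. If one does, then the first wrong decision is at $i$. By Lemma~\ref{lm:flat}, there is a flat $V\in\cO_i$ whose message agrees with $\hat u$ on $\{0,\dots,i\}\cup\Phi(i)$. Both messages vanish outside $\cA$. A first disagreement between them would, by \eqref{eq:dec}, give an event of type 3. Hence $\hat x=V$.

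There are at most $3n^22^{m(w+1)}=e^{o(d)}$ events in the list, since $d\ge m^2$. It therefore suffices to bound each of them. Those of type 1 have probability at most $Z_j(\gamma)\le e^{-(1+c)\gamma d}$.

For type 3, Lemma~\ref{lm:tree}(ii) gives $\mathbf 1[E_i]\le\sum_{T\in\cT_i}e^{-\ell(T)/2}$. Each term has mean $e^{-\gamma d}$, and weighting the law of $\ell$ by it moves the means on $T$ to zero. Under the weighted law, $\ell^V$ is distributed as the original $\ell-\delta$ for a fixed vector $\delta$ with
$$
0\le\delta\le4\gamma\mathbf 1_T+8\gamma\mathbf 1_V .
$$
Put $\omega=2^{|S(i)\cap S(j)|}$. Both $T$ and $V$ lie in $\cT_i$, so Lemma~\ref{lm:tree}(i),(iii) and \eqref{eq:C1} give
\begin{equation}\label{eq:joint}
\bP\big(E_i\cap\{L_j(\ell^V)<0\}\big)\le e^{-\gamma d+\gamma d/60}\;\bP(L_j<12\gamma\omega).
\end{equation}
For type 2, the same argument applies with $V=\emptyset$ and with $4\gamma\omega\le2\gamma d$ in place of $12\gamma\omega$. By \eqref{eq:chern} with $\lambda=1/4$, we have $\bP(L_j<2\gamma d)\le e^{-\gamma d/4+\gamma d/60}$. This settles type 2.

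To finish type 3, let $r=|S(i)\setminus S(j)|$ and $s=|S(j)\setminus S(i)|$. Then $r\le s$ because $|j|\ge w$. The highest position $t^*$ at which $i$ and $j$ differ lies in $S(j)$. If $s=1$, this would force $j\in\Phi(i)$, so $s\ge2$. There are two cases.

{\bf Case 1)} $r\ge3$. Then $\omega\le d/8$. By \eqref{eq:chern}, \eqref{eq:C1} and \eqref{eq:C2}, every $j\in\cA$ has $D_j(\gamma)\ge59\gamma d/60$. Hence
$$
\bP(L_j<12\gamma\omega)\le e^{6\gamma\omega}Z_j(\gamma)\le e^{-14\gamma d/60}.
$$

{\bf Case 2)} $r\le2$. We claim that $a(j)\le2a(i)$. A position outside $S(i)\cup S(j)$ contributes equally to the two sums if it lies above $t^*$. If it lies below $t^*$, then $j$ has at most $r-1\le1$ fewer ones above it than $i$ has, so its term at most doubles. Each of the at most two positions in $S(i)\setminus S(j)$ contributes to $a(j)$ at most half of what $t^*$ contributes to $a(i)$. This proves the claim.

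Since $s\ge2$, we have $\omega\le2^{|j|}/4$. Now \eqref{eq:chern} with $\lambda=1/8$ gives
$$
\bP(L_j<12\gamma\omega)\le\exp\Big(2^{|j|}\gamma\Big(\frac38+\frac1{30}-\frac7{16}\Big)\Big)\le e^{-7\gamma d/240}.
$$
In both cases, \eqref{eq:joint} is at most $e^{-\gamma d-\gamma d/80}$.
\end{proof}

The SC decoder cannot outperform the maximum-likelihood decoder, so $\FER\ge Q(\sqrt{2\gamma d})=e^{-\gamma d-o(d)}$. Thus $\bP(\cB)\le e^{-\Omega(d)}\FER$, and the factor $e^{-\Omega(d)}$ is smaller than every power of $1/n$. A uniformly random flat in $\cO_i$, $i\in\cA_0$, contains any given position with probability $d/n$. Let $M_i$ be the expected Hamming weight of its message. Lemmas~\ref{lm:flat} and~\ref{lm:confine} give
\begin{equation}\label{eq:rates}
\FER\sim\sum_{i\in\cA_0}P_i,\qquad
\BER_{\rm sys}\sim\frac dn\sum_{i\in\cA_0}P_i,\qquad
\BER_{\rm non}\sim\frac1k\sum_{i\in\cA_0}P_iM_i,
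\end{equation}
where $\sim$ means that the ratio tends to $1$. In particular, \eqref{eq:C1} and \eqref{eq:C2} imply Theorem~\ref{thm:main}(a).

\subsection{The effect of a minus step}

For $x\ge0$ we have $2x/(2+3x)\le\ln(2-e^{-x})\le x/(1+x)$. The upper bound follows by comparing derivatives. The lower bound follows from $\ln(1+y)\ge2y/(2+y)$ with $y=1-e^{-x}\ge x/(1+x)$. Together with \eqref{eq:Z}, this gives
\begin{equation}\label{eq:step}
1+\frac1{3D_p}\le\frac{D_p}{D_{p0}}\le1+\frac1{D_p}.
\end{equation}
Consequently, for every $\rho\ge3$,
\begin{equation}\label{eq:persist}
\text{if }D_p(\gamma)\ge\rho D_p(\gamma_0),\text{ then the same inequality holds for every extension of }p .
\end{equation}

We also need a much finer estimate for reliable channels. Let $\nu_p$ be the law of $L_p$ weighted by $e^{-L_p/2}/Z_p$. By channel symmetry, $\nu_p$ is symmetric about zero, and for even functions the weight may be replaced by $\sech(L_p/2)/Z_p$. Clearly $\nu_{p1}=\nu_p*\nu_p$. Let $\Delta(\nu,\nu')$ be the supremum of $|\int\varphi\,d\nu-\int\varphi\,d\nu'|$ over all $1$-Lipschitz functions with $|\varphi|\le1$. Then $\Delta(\nu*\nu,\nu'*\nu')\le2\Delta(\nu,\nu')$.

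\begin{lemma}\label{lm:minus}
For every SNR $\gamma$ and every word $p$, put $\varepsilon_p=9\exp\big(-D_p^2/(16\cdot2^{|p|}\gamma)\big)$. Then
$$
|Z_{p0}/Z_p-2|\le\varepsilon_p\qquad\text{and}\qquad\Delta(\nu_{p0},\nu_p)\le2\varepsilon_p .
$$
\end{lemma}

\begin{proof}
Let $L',L''$ be independent copies of $L_p$ and $L=L'\boxplus L''$. Let $\sigma',\sigma'',\sigma$ be the corresponding values of $\sech(\cdot/2)$. Then $\sigma^2=\sigma'^2+\sigma''^2-\sigma'^2\sigma''^2$, so $\max(\sigma',\sigma'')\le\sigma\le\sigma'+\sigma''$. For $y>0$ and $q=\bP(\sigma'\le y)$, it follows that
$$
\bE[\sigma;\sigma\le y]\le2q\,\bE[\sigma';\sigma'\le y],\qquad
\bE[\sigma;\sigma>y]\ge2q\,\bE[\sigma';\sigma'>y].
$$
Hence the absolute value is stochastically smaller under $\nu_{p0}$ than under $\nu_p$. The empty word has $\nu=N(0,8\gamma)$. With $\mu=2^{|p|}\gamma$, induction gives $\int\cosh(\eta x)\,d\nu_p\le e^{4\mu\eta^2}$ for all $\eta$. Therefore $\nu_p(|x|\ge D_p)\le2e^{-D_p^2/(16\mu)}$.

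Take $y=\sqrt{Z_p}$. Then $\sigma'\le y$ implies $|L'|\ge D_p$, and $\bP(\sigma'>y)\le e^{-D_p/2}$ by Markov's inequality. Since $D_p\le\mu$,
\begin{equation}\label{eq:min}
\bE\min(\sigma',\sigma'')\le\bE[\sigma';\sigma'\le y]+Z_p\bP(\sigma'>y)\le Z_p\varepsilon_p/3 .
\end{equation}
If $|L'|\le|L''|$, then $0\le|L'|-|L|\le e^{-(|L''|-|L'|)}\le\sigma''/\sigma'$, and symmetrically in the other case. So every even $1$-Lipschitz $\varphi$ with $|\varphi|\le1$ satisfies
$$
|\varphi(L)\sigma-\varphi(L')\sigma'-\varphi(L'')\sigma''|\le3\min(\sigma',\sigma'').
$$
By \eqref{eq:min}, $|Z_{p0}\int\varphi\,d\nu_{p0}-2Z_p\int\varphi\,d\nu_p|\le Z_p\varepsilon_p$. The choice $\varphi=1$ gives the first claim. The second follows because $Z_{p0}\ge Z_p$ and both measures are symmetric.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sect:verify}

Let $\kappa=\gamma/\gamma_0>1$. Bounds on the synthetic channels of one channel in terms of those of a worse channel were used in \cite{MHU16} to rule out error floors. We need a strict inequality of this kind: $D_j$ grows faster than the SNR unless it is already comparable to its largest possible value.

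\begin{lemma}\label{lm:super}
There is $c_0=c_0(\gamma,\gamma_0)>0$ such that every word $j$, of any length, satisfies
$$
\frac{D_j(\gamma)}\gamma\ge\min\Big\{(1+c_0)\frac{D_j(\gamma_0)}{\gamma_0},\ \frac34\,2^{|j|}\Big\}.
$$
\end{lemma}

\begin{proof}
For a prefix $p$ of $j$, put $x_p=D_p(\gamma_0)/2^{|p|}$ and $y_p=D_p(\gamma)/2^{|p|}$. Let $\delta=(\kappa-\sqrt\kappa)\gamma_0/(3\kappa)$. By Lemma~\ref{lm:minus}, there is a constant $r^*$ such that $Z_{p0}(\gamma_0)\ge2^{1/\sqrt\kappa}Z_p(\gamma_0)$ whenever $|p|>r^*$ and $x_p\ge\delta$.

{\bf Case 1)} Every zero of $j$ is preceded by more than $r^*$ ones. A plus step changes neither $x_p$ nor $y_p$. A minus step lowers $y_p$ by at most $2^{-|p|}\ln2$. As long as $x_p\ge\delta$, it lowers $x_p$ by at least $2^{-|p|}\ln2/\sqrt\kappa$. Thus, up to and including the first prefix with $x_p<\delta$,
$$
y_p\ge\gamma-\sqrt\kappa(\gamma_0-x_p)=\kappa x_p+(\kappa-\sqrt\kappa)(\gamma_0-x_p).
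$$
If such a prefix exists, it has $y_p\ge(\kappa-\sqrt\kappa)\gamma_0\ge3\kappa x_p$, and \eqref{eq:persist} gives $y_j\ge3\kappa x_j$. Otherwise the inequality holds for $p=j$. If $x_j\ge3\gamma_0/4$, it gives $y_j\ge3\gamma/4$. If $x_j<3\gamma_0/4$, it gives $y_j\ge(\kappa+(\kappa-\sqrt\kappa)/3)x_j$.

{\bf Case 2)} $j$ begins with $1^r0$ for some $r\le r^*$. We show that there is $c_1>0$, independent of $j$, with
\begin{equation}\label{eq:diff}
\gamma_1D_j'(\gamma_1)\ge(1+c_1)D_j(\gamma_1)\qquad\text{for all }\gamma_1\in[\gamma_0,\gamma].
\end{equation}
Integration then gives $D_j(\gamma)\ge\kappa^{1+c_1}D_j(\gamma_0)$, as required.

Write the channel outputs as $\pm1+\sqrt v\,\xi_x$, where $v=1/(2\gamma_1)$ and $\xi$ is a standard Gaussian vector. Let $q_b$ be the output density when the input is uniform on $C_j^b$. Then $Z_j=\int\sqrt{q_0q_1}$ and $\partial_vq_b=\frac12\nabla^2q_b$. Integration by parts gives
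$$
\partial_vZ_j=\frac18\int\sqrt{q_0q_1}\,\|\nabla\ln(q_0/q_1)\|^2 .
$$
Both $L_j$ and the norm of its gradient are invariant under sign changes on a vector of $C_j^0$. The integral can therefore be evaluated under the all-zero input. Regard $f=e^{-L_j/2}$ as a function of $\xi$, and put
$$
J(f)=\tfrac12\bE\big[f\|\nabla\ln f\|^2\big],\qquad \Ent(f)=\bE[f\ln f]-\bE f\ln\bE f .
$$
We obtain $J(f)=Z_j\gamma_1D_j'$. The symmetry of $\nu_j$ gives $\Ent(f)=Z_jD_j$. The Gaussian logarithmic Sobolev inequality \cite{Gross75} states that $\Ent(f)\le J(f)$, and equality holds only if $\ln f$ is affine \cite{Carlen91}. We need to improve it by a constant factor.

After the first $r+1$ steps, the LLRs are independent variables of the form $X=\Lambda\boxplus\Lambda'$. Here $\Lambda,\Lambda'$ are independent $N(4\mu,8\mu)$ variables, and $\mu=2^r\gamma_1$ lies in a fixed compact subset of $(0,\infty)$. The function $f$ depends on $\xi$ only through these pairs. Entropy is subadditive over independent variables and $J$ is additive. So it suffices to prove $(1+c_1)\Ent\le J$ as a function of one pair, with the others fixed.

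By \eqref{eq:L}, as a function of $X$ we have $f^2=(A_0+A_1e^{-X})/(B_0+B_1e^{-X})$ with nonnegative coefficients. The derivative of $\ln f$ is at most $1/2$ in absolute value. Unless it vanishes identically, the logarithm of its absolute value is $1$-Lipschitz. Hence $f$ is a constant multiple of $e^{zK(X)}$, where
$$
K(0)=0,\qquad K'(0)=1,\qquad\ln K'\text{ is $1$-Lipschitz},\qquad|z|K'\le1/2 .
$$
These triples $(\mu,z,K)$ form a compact set under locally uniform convergence of $K'$. Put $U=K(\Lambda\boxplus\Lambda')$. We have $|U|,K'(X)\le e^{|\Lambda|}$ and $|zU|\le|\Lambda|/2$. By dominated convergence, $\Ent(e^{zU})/J(e^{zU})$ is continuous on this set when it is given its limiting value $\Var U/\bE\|\nabla U\|^2$ at $z=0$.

The function $U$ is not affine, because it vanishes on both lines $\Lambda=0$ and $\Lambda'=0$ without vanishing identically. The ratio is therefore less than $1$ everywhere. For $z\neq0$ this is the equality case quoted above, and for $z=0$ it is the equality case of the Gaussian Poincar\'e inequality. By compactness the maximum is less than $1$, which proves \eqref{eq:diff}.
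\end{proof}

We can now verify the two conditions. Below, products run over the words $p$ such that $p0$ is a prefix of the index in question. For $i\in\cA_0$, \eqref{eq:step} and $D_p(\gamma_0)\le2^{|p|}\gamma_0$ give
$$
\frac1\tau\ge\frac{\gamma_0d}{D_i(\gamma_0)}\ge\prod_p\Big(1+\frac1{3D_p(\gamma_0)}\Big)\ge1+\frac{a(i)}{3\gamma_0\ln2}.
$$
Since $180\ln2<125$, condition \eqref{eq:C1} holds whenever $\tau\ge(1+\kappa/125)^{-1}$. For $j\in\cA\setminus\cA_0$, Lemma~\ref{lm:super} gives $D_j(\gamma)\ge\gamma d\min\{(1+c_0)\tau,3/2\}$. For $\kappa<128$ we may thus take
$$
\tau_0=\max\big\{1/2,\ (1+\kappa/125)^{-1},\ (1+c_0)^{-1}\big\}.
$$

Now let $\kappa\ge128$ and $\tau>1/2$. Then \eqref{eq:C1} holds. By \eqref{eq:persist}, $D_p(\gamma)\ge\kappa D_p(\gamma_0)$ for all $p$. Using \eqref{eq:step} twice and expanding the product, we obtain
$$
\frac{2^{|j|}\gamma}{D_j(\gamma)}\le\prod_p\Big(1+\frac3\kappa\cdot\frac1{3D_p(\gamma_0)}\Big)\le1+\frac3\kappa\cdot\frac{2^{|j|}\gamma_0}{D_j(\gamma_0)} .
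$$
For $j\in\cA\setminus\cA_0$ this yields $\gamma d/D_j(\gamma)\le1/2+6/128$, so \eqref{eq:C2} holds as well. This completes the proof of part (a).

\subsection{The message weight of a flat}

From now on $w/m\to\beta\le1/2$. We call an index $i$ with $|i|=w$ \emph{$\epsilon$-balanced} if
$$
|S(i)\cap[t,m)|\le\beta(m-t)+\epsilon m\qquad\text{for all }0\le t<m .
$$

\begin{lemma}\label{lm:weight}
Fix $0<\epsilon<1/10$. Uniformly over all $i$ with $|i|=w$, we have $M_i\le d\,n^{g(\beta)+o(1)}$. If $i$ is $\epsilon$-balanced, then $M_i\ge d\,n^{g(\beta)-13\epsilon-o(1)}$.
\end{lemma}

\begin{proof}
Let $V$ be uniform in $\cO_i$. The set counted in \eqref{eq:msg} is empty or an affine space, so $u_j(V)=1$ exactly when it has one point. This is impossible if $|j|<w$. The expected size of the set is $d2^{-|j|}$. Hence $M_i\le d\sum_{s\ge w}\binom ms2^{-s}$, which is the upper bound.

For the lower bound, note that the points of this set are the solutions of a linear system. The unknowns are the $x_{t'}$ with $t'\in S(i)\setminus S(j)$, and \eqref{eq:flat} supplies one equation for each $t\in S(j)\setminus S(i)$. The right-hand sides and the coefficients with $t>t'$ are independent uniform bits. The other coefficients are zero. Therefore
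$$
\bP(u_j(V)=1)=d2^{-|j|}\,\bP(\text{the columns of the system are independent}).
$$
Column $t'$ lies in the span of the columns with larger index with probability at most $2^{-\Gamma(t')}$, where $\Gamma(t')=|S(j)\cap(t',m)|-|S(i)\cap(t',m)|$.

Let $y=\max(\beta,1/3)\le1/2$. Consider the words $j$ that begin with $\lceil6\epsilon m\rceil$ ones and in which, for every $s$, the number of ones among the next $s$ letters is within $\epsilon m$ of $ys$. By the law of large numbers for Bernoulli$(y)$ letters, there are at least $n^{(1-6\epsilon)H(y)-o(1)}$ such words. Each has $|j|\le(y+7\epsilon)m+1$. If $i$ is $\epsilon$-balanced, then $\Gamma(t')\ge6\epsilon m(1-y)-2\epsilon m\ge\epsilon m$ for every $t'\notin S(j)$. The columns are then independent with probability $1-o(1)$. Summing over these $j$ gives the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

By \eqref{eq:rates}, the gain is asymptotic to $n/(kd)$ times the average of $M_i$ with weights $P_i$. If $\beta=0$, every $i\in\cA_0$ is $\epsilon$-balanced for large $m$, and Lemma~\ref{lm:weight} proves part (b). For $\beta>0$, part (b) follows from Lemma~\ref{lm:weight} and the next lemma, applied to a sequence $\epsilon\to0$.

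\begin{lemma}\label{lm:mass}
Let $\beta>0$ and $\epsilon>0$. For almost every $\tau\in(1/2,1)$ and all large $m$, the $\epsilon$-balanced indices contribute at least a fraction $n^{-\epsilon}$ of $\sum_{i\in\cA_0}P_i$.
\end{lemma}

\begin{proof}
Let $h=\lceil2\log_2m\rceil$ and $v=w-h$. For an index $i$ with $|i|=w$, let $p$ be the prefix that ends at its $h$th one. There are at most $m^h$ such prefixes. For $0\le l\le v$, let $b_l$ be the number of zeros of $i$ that are followed by exactly $l$ ones. The prefix $p$ and the vector $(b_l)$ determine $i$. The sum $X_p=\sum_lb_l\le m-w$ depends only on $p$. Put $N(i)=\sum_lb_l2^l$.

We first express $P_i$ in terms of $p$ and $N(i)$. Let $i\in\cA_0$. Every prefix $p'$ of $i$ satisfies $D_{p'}(\gamma)\ge D_{p'}(\gamma_0)\ge2^{|p'|}\gamma_0/2$, where the first inequality holds by channel degradation. Thus $\varepsilon_{p'}=e^{-\Omega(m^2)}$ at both SNRs whenever $p'$ extends $p$. The later plus steps multiply each error in Lemma~\ref{lm:minus} by at most $n$. Hence, at both SNRs,
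\begin{equation}\label{eq:deep}
D_i=2^vD_p-N(i)\ln2+O\big(e^{-\Omega(m^2)}\big),\qquad\Delta\big(\nu_i,\nu_p^{*2^v}\big)\le e^{-\Omega(m^2)}.
\end{equation}
At SNR $\gamma$ we have $P_i=\frac12Z_i\int e^{-|x|/2}d\nu_i$. The measure $\nu_p^{*2^v}$ is the law of $Y-Y'$, where $Y,Y'$ are independent and identically distributed. Their variance is $O(d)$ by the proof of Lemma~\ref{lm:minus}. By the Chebyshev and Cauchy--Schwarz inequalities, they fall in the same unit interval with probability $\Omega(d^{-1/2})$. So $\int e^{-|x|/2}d\nu_p^{*2^v}=\Omega(d^{-1/2})$, and \eqref{eq:deep} gives, uniformly on $\cA_0$,
\begin{equation}\label{eq:Pi}
P_i=(1+o(1))\,2^{N(i)}C_p,
\end{equation}
where $C_p$ depends on $i$ only through $p$.

Next we choose $\tau$. Put $\rho_p=(2^vD_p(\gamma_0)-\theta)/\ln2$. If $\tau$ is uniform on $(1/2,1)$, then $\rho_p$ is uniform on an interval of length at least $2^v$ for large $m$. So $\rho_p$ modulo $2^v$ has at most twice the uniform density. Apply Lemma~\ref{lm:count} in the Appendix with $\delta=\epsilon/3$. With probability at least $1-m^he^{-\Omega(m)}$, the following two statements hold for all $p$:
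\begin{itemize}
\item $\rho_p$ is at distance at least $1/n$ from the integers;
\item every integer in $(\rho_p-2m,\rho_p]$ is typical in the sense of Lemma~\ref{lm:count}.
\end{itemize}
By the Borel--Cantelli lemma, for almost every $\tau$ they hold for all large $m$. Fix such a $\tau$. An index $i$ with $|i|=w$ then lies in $\cA_0$ if and only if $N(i)\le\rho_p$. Sufficiency follows from \eqref{eq:Z}, and necessity from \eqref{eq:deep} and the first statement. We divide $\cA_0$ into two parts.

{\bf Case 1)} $N(i)\le\rho_p-2m$. Suppose that $i$ fails to be $\epsilon$-balanced at position $t$, and let $s=|S(i)\cap[0,t)|$. Then $s<w-\epsilon m$ and $s<\beta t-\epsilon m+o(m)$. Since $\beta\le1/2$,
$$
\sum_{l\le s}b_l\ge t-s\ge s+\epsilon m .
$$
The number $2m+\sum_{l\le s}b_l2^l$ is at most $3m2^s$, so its binary expansion has at most $s+O(\log m)$ terms, all below $2^v$. Therefore $N(i)+2m$ is a sum of fewer than $X_p$ powers $2^l$ with $l\le v$. It exceeds $X_p$, so by repeatedly splitting a term into two halves we can write it as a sum of exactly $X_p$ such powers. This gives an index $i'\in\cA_0$ with prefix $p$ and $N(i')=N(i)+2m$. By \eqref{eq:Pi}, $P_i\le2n^{-2}P_{i'}$. The unbalanced indices of this case thus contribute at most a fraction $2/n$ of the total.

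{\bf Case 2)} $\rho_p-2m<N(i)\le\rho_p$. Group these indices by the pair $(p,N(i))$. Each group contains all the vectors $(b_l)$ with the given values of $N$ and $X_p$, and $P_i$ is constant on it up to a factor $1+o(1)$. By Lemma~\ref{lm:count}, at least a fraction $n^{-\delta}$ of the group satisfies
$$
\sum_{l<s}b_l\le s(m-w)/v+\delta m\qquad\text{for all }s\le v .
$$
Such an index is $\epsilon$-balanced. Indeed, let $s=|S(i)\cap[0,t)|$. If $s\ge v$, then $w-s\le h$. Otherwise $t-s\le\sum_{l\le s}b_l$ gives $s\ge\beta t-\delta m-o(m)$, and so $w-s\le\beta(m-t)+\epsilon m$.

Together, the two cases show that the balanced indices contribute at least a fraction $(1-o(1))n^{-\delta}\ge n^{-\epsilon}$. This completes the proof of the lemma and of Theorem~\ref{thm:main}.
\end{proof}

\section{The connection to \cite{Arikan11} and \cite{LYH22}}\label{sect:4}

The puzzle in \cite{Arikan11} is that re-encoding a wrong message reduces the number of errors. In the range of Theorem~\ref{thm:main}, the reason is that the later decisions of the SC decoder combine with its first error to form the message of a flat with only $d$ points. At a fixed rate, a block error damages $n^{1/2+o(1)}$ codeword bits, whereas the expected number of damaged message bits is $n^{1-o(1)}$. Almost all of these message errors cancel in the re-encoding.

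The theorem of \cite{LYH22} shows that our largest exponent is optimal. Every codeword coordinate has error rate $\BER_{\rm sys}$, and by \eqref{eq:msg}, $\hat u_j$ is the sum of $2^{m-|j|}$ coordinates of $\hat x$. So for every polar code and every symmetric channel,
$$
\bP(\hat u_j=1)\le2^{m-|j|}\BER_{\rm sys},\qquad\text{and hence}\qquad
\frac{\BER_{\rm non}}{\BER_{\rm sys}}\le\frac{3^m}k=\frac nk\,n^{\log_2(3/2)} .
$$
For $\beta\le1/3$, Theorem~\ref{thm:main}(b) meets this bound up to a factor $n^{o(1)}$.

Our result is asymptotic, so it does not predict the size of the gain at the short lengths simulated in \cite{Arikan11,LYH22}. It is also restricted to Gaussian channels. Within that setting, it leaves open the thresholds with $\tau\le\tau_0$ when $\gamma<128\gamma_0$, and the matched case $\gamma=\gamma_0$. We have not tried to optimize the constant $128$. The matched case needs a further idea. There Lemma~\ref{lm:super} gives no margin, so rows of weight greater than $d$ may compete for the first error, and Lemma~\ref{lm:confine} does not control what the decoder does after such an error.

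\appendix

A \emph{representation} of $N$ with $X$ terms is a vector $(b_0,\dots,b_v)$ of nonnegative integers with $\sum_lb_l2^l=N$ and $\sum_lb_l=X$.

\begin{lemma}\label{lm:count}
Fix $0<\beta\le1/2$ and $\delta>0$, and let $v=(\beta+o(1))m$. For large $m$, all but a fraction $e^{-\Omega(m)}$ of the residue classes modulo $2^v$, whose members we call typical, have the following property. For every typical $N\ge0$ and every $X\le m$, at least a fraction $2^{-\delta m}$ of the representations of $N$ with $X$ terms satisfy
\begin{equation}\label{eq:even}
\sum_{l<s}b_l\le sX/v+\delta m\qquad\text{for all }s\le v .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\delta<1$. Let $N_0,\dots,N_{v-1}$ be the lowest binary digits of $N$, and let $N_v=\lfloor N/2^v\rfloor$. We choose a large constant $B$ and then a small constant $\eta>0$. Divide the positions below $q^*B$, where $q^*=\lfloor v/B\rfloor$, into blocks of length $B$. Call $N$ typical if, for every $q\le q^*$, each pattern in $\{0,1\}^B$ occurs $q2^{-B}\pm\eta m$ times among the first $q$ blocks of digits. By Hoeffding's inequality \cite{Hoeffding63}, all but a fraction $e^{-\Omega(m)}$ of the classes are typical.

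Define the carries of a representation by $\sum_{l'<l}b_{l'}2^{l'}=(N\bmod2^l)+c_l2^l$ for $0\le l\le v$, and put $c_{v+1}=0$. Then $b_l=N_l+2c_{l+1}-c_l$. Representations of $N$ thus correspond bijectively to integer sequences with $c_0=c_{v+1}=0$ and $0\le c_l\le N_l+2c_{l+1}$, and
\begin{equation}\label{eq:carry}
\sum_lb_l=\sum_l(N_l+c_l),\qquad\sum_{l<s}b_l=\sum_{l<s}(N_l+c_l)+2c_s .
\end{equation}
Call a representation \emph{local} if $c_l=0$ whenever $B$ divides $l$ or $l\ge q^*B$. Let $\mathcal R$ be the set of representations with $X$ terms, and let $\mathcal L$ be the set of local representations with at most $X$ terms.

We first show that $|\mathcal L|\ge2^{-\delta m/2}|\mathcal R|$. For a position $l$ in a block, let $\bar c_l=\sum N_{l'}2^{l'-l}$, where $l'\ge l$ runs over the same block. Given a representation in $\mathcal R$, set its carries to zero where locality requires it, and replace $c_l$ by $\min(c_l,\bar c_l)$ elsewhere. The inequalities on the carries are preserved, so the result lies in $\mathcal L$.

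Apart from the $O(m/B)$ positions set to zero, a carry changes only if $c_l>B$ or $\bar c_l<B$. The former happens at most $m/B$ times. For a uniformly random pattern, the latter happens at most $\log_2B+3$ times per block on average. So for typical $N$ and small $\eta$, only $O(m\log B/B)$ carries change. The changes are decreases with total at most $m$. For large $B$ there are at most $2^{\delta m/2}$ such vectors of changes, which proves the bound on $|\mathcal L|$.

In a local representation, the carries in a block are less than $2^B$ and are constrained only by the digits of that block. Hence $\mathcal L$ is invariant under permuting the carries among blocks with the same pattern. Apply a uniformly random permutation of this kind to a member of $\mathcal L$. The sum of $N_l+c_l$ is at most $B2^B$ in each block and at most $X$ in total. By typicality, its expectation over the first $q$ blocks is at most $qX/q^*+2B4^B\eta m$. Take $\eta$ so small that the last term is at most $\delta m/4$. Hoeffding's inequality for sampling without replacement \cite{Hoeffding63} and \eqref{eq:carry} show that \eqref{eq:even} holds with probability $1-e^{-\Omega(m)}$. So at least half of $\mathcal L$ satisfies \eqref{eq:even}.

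It remains to restore the number of terms to $X$. If $\eta$ is small, a typical $N$ has a nonzero block above position $(1-\delta/2)v$, and every local representation has a term in that block. Split this term into the required number of powers of two by repeatedly halving the largest piece. At most $m$ pieces are needed, so all of them lie above position $(1-\delta)v$. The sums in \eqref{eq:even} with $s\le(1-\delta)v$ do not change, and for larger $s$ the inequality holds trivially. This map is at most $(m+1)^2$-to-one, since it can be undone from the position of the term and the number of pieces. We obtain at least $2^{-\delta m/2}|\mathcal R|/(2(m+1)^2)\ge2^{-\delta m}|\mathcal R|$ members of $\mathcal R$ that satisfy \eqref{eq:even}.
\end{proof}

\end{document}
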